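# How Well Does One Long Run Estimate a Whole Distribution Function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an ergodic reversible Markov chain, summable autocovariances give a central limit theorem for one average. We show that they do not give one for the empirical distribution function, and we find the condition that replaces them. Take a stationary reversible chain and a real function of it with a continuous distribution. Let $\bar\Gamma_m$ be Geyer's sum of the autocovariances at lags $2m$ and $2m+1$, computed for quantile indicators and averaged over the quantiles. The expected Kolmogorov error after $n$ steps is at most an absolute constant times $(n^{-1}\sum_{m<n}\bar\Gamma_m^{2/3})^{1/2}$. If the chain is ergodic and $\sum\bar\Gamma_m^{2/3}<\infty$, Donsker's theorem holds. Examples show that both statements are sharp, in the worst case, under every completely monotone bound on $\bar\Gamma_m$ that decreases from one to zero. In particular, there is a Harris ergodic reversible chain whose quantile indicators have uniformly bounded asymptotic variances, but for which the coverage of every band of width $O(n^{-1/2})$ about the empirical distribution function tends to zero along a subsequence.

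*Key words and phrases:* Markov chain Monte Carlo, reversibility, Kipnis–Varadhan theorem, empirical process, simultaneous confidence band, chaining.

## 1. INTRODUCTION

Geyer (1992) based the error analysis of Markov chain Monte Carlo on the theorem of Kipnis and Varadhan (1986). Its attraction is that no mixing rate has to be verified. For an ergodic reversible chain only the autocovariances of the output matter, and Geyer showed that their sums $\Gamma_m$ over adjacent pairs are positive, decreasing and convex. He also argued that a long run is best used to estimate many things at once, and ideally an entire function.

This article determines how far those two recommendations can be combined for the simplest entire function, a marginal distribution function $F$, with error measured in the supremum norm. The governing quantity turns out to be the sum of the *two-thirds powers* of the $\Gamma_m$. If the $\Gamma_m$ are bounded by a multiple of $m^{-\alpha}$, the central limit theorem holds at each point when $\alpha>1$. The uniform theorem is guaranteed only when $\alpha>3/2$. If all that is known is that every quantile indicator has asymptotic variance at most $\tau$, where $4\le\tau\le n$, the worst expected uniform error has order $(\tau/n)^{1/3}$. So pointwise summaries, such as the quantile effective sample sizes of Vehtari et al. (2021), would not justify a band of the usual width even if they were known exactly.

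Earlier uniform results use other information. Rio (2000, Theorem 7.2) proves Donsker's theorem when the strong mixing coefficients are $O(t^{-a})$ with $a>1$. Dedecker (2010) and Dedecker, Merlevède and Rio (2013) require the same rate for a coefficient built from the conditional joint distribution function of two future observations. Kontorovich and Weiss (2014) give finite-sample bounds under geometric ergodicity, and Jerison (2026) gives them using regenerations. A condition on covariances alone is known for associated sequences, with decay $O(t^{-a})$, $a>4$ (Louhichi, 2000).

The closest general theory is that of Cuny (2017). It covers the empirical process in $L^p$ for finite $p$ under a Maxwell–Woodroofe condition, in which the contributions of the dyadic time scales must be summable. Here reversibility allows us to reach the supremum norm with contributions that are only square summable, and the examples show that this is the exact limit.

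Section 2 states the results, Section 3 constructs the examples and Section 4 proves the matching upper bound.

## 2. THE CENTRAL LIMIT THEOREM FOR A DISTRIBUTION FUNCTION

Let $X_0,X_1,\dots$ be a stationary reversible Markov chain with transition operator $P$. The autocovariances of a square integrable function $\phi$ of the state have the form $\gamma_t=\int\lambda^t\,dE_\phi(\lambda)$, where $E_\phi$ is a positive measure on $[-1,1]$. Put

$$\Gamma_m=\gamma_{2m}+\gamma_{2m+1}=\int\lambda^{2m}(1+\lambda)\,dE_\phi,\qquad \sigma^2=\int\frac{1+\lambda}{1-\lambda}\,dE_\phi .$$

The $\Gamma_m$ are nonnegative and nonincreasing, and summing the geometric series gives

$$\sigma^2\le 2\sum_{m\ge0}\Gamma_m\le\sigma^2+\gamma_0. \tag{2.1}$$

The Kipnis–Varadhan theorem says that if the chain is ergodic and $\sigma^2<\infty$, then $n^{-1/2}\sum_{i=1}^n(\phi(X_i)-E\phi)$ converges in distribution to $N(0,\sigma^2)$.

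Let $g(X_0)$ have a continuous distribution function $F$, and let $F_n$ be the empirical distribution function of $g(X_1),\dots,g(X_n)$. Replacing $g(X_i)$ by $U_i=F(g(X_i))$, we may assume that $F(x)=x$ on $[0,1]$. We write $|\cdot|_\infty$ for the supremum over $x$ and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

Let $\gamma_t(x)$, $\Gamma_m(x)$ and $\sigma^2(x)$ refer to the indicator $1\{U_i\le x\}$, and define

$$\bar\Gamma_m=\int_0^1\Gamma_m(x)\,dx,\qquad B_n^2=\sum_{m=0}^{n-1}\bar\Gamma_m^{2/3}.$$

Direct integration gives

$$\bar\Gamma_m=\tfrac13-\tfrac12E|U_0-U_{2m}|-\tfrac12E|U_0-U_{2m+1}|. \tag{2.2}$$

Since $E|U_0-U_1|\le 2E|U_0-\frac12|=\frac12$, we always have $\frac1{12}\le\bar\Gamma_0\le\frac13$.

**THEOREM 2.1.** *There is an absolute constant $C$ such that, for every stationary reversible chain, every $g$ with continuous $F$ and every $n$,*

$$E|F_n-F|_\infty\le C\,B_n/\sqrt n. \tag{2.3}$$

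*If the chain is also ergodic and $\sum_m\bar\Gamma_m^{2/3}<\infty$, then $\sqrt n(F_n-F)$ converges weakly in the supremum norm to a centered Gaussian process with continuous paths.*

Call a sequence an *envelope* if it has the form $a_m=\int\lambda^m\,\nu(d\lambda)$, $m\ge0$, for a probability measure $\nu$ on $[0,1)$. These are the completely monotone sequences that decrease from one to zero. For every ergodic reversible chain, $\bar\Gamma_m/\bar\Gamma_0$ is an envelope, so envelopes cover every decay that can occur. Say that a stationary reversible chain with a uniformly distributed output *obeys* the envelope if $\Gamma_m(x)\le a_m$ for all $m$ and $x$.

**THEOREM 2.2.** *Let $(a_m)$ be any envelope.*

*(a) For each $n$ there is a uniformly ergodic chain that obeys it and has*

$$E|F_n-F|_\infty\ge\frac1{80}\Big(\frac1n\sum_{m<n}a_m^{2/3}\Big)^{1/2}.$$

*(b) If $\sum_m a_m^{2/3}=\infty$, there is a single Harris ergodic chain that obeys it, and a sequence $n_i\to\infty$, such that $\sqrt{n_i}\,|F_{n_i}-F|_\infty\to\infty$ in probability.*

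**Remark 2.1.** The upper bound uses only the average of $\Gamma_m(x)$ over $x$, while the examples control its supremum. Under an envelope, the worst-case error therefore has the same order for both kinds of hypothesis.

**Remark 2.2.** For a Harris ergodic chain, the weak convergence in Theorem 2.1 holds from every starting point. The law of $X_T$ approaches stationarity in total variation as $T\to\infty$, and deleting the first $T$ observations changes $\sqrt nF_n$ by $O(T/\sqrt n)$.

## 3. THE EXAMPLES

A bump of height and width $w$, added to a distribution function at a random place, causes a uniform error $w$. It covers a given $x$ with probability of order $w$, so it contributes only order $w^3$ to the autocovariances there. We stack bumps of many sizes at one place and let their signs change at different speeds.

### 3.1 The Construction

Write $a_m=\int_0^1\Lambda(p)^m\,dp$, with $\Lambda:(0,1)\to[0,1)$ nonincreasing. For $j\ge1$ put $\theta_j=\Lambda(8^{-j})^{1/2}$ and $w_j=2^{-j-2}$. Monotonicity of $\Lambda$ gives

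$$\tfrac78\sum_j8^{-j}\theta_j^{2m}\le a_m\le7\sum_j8^{-j}\theta_j^{2m}. \tag{3.1}$$

The two-thirds power is subadditive, so the second inequality implies

$$a_m^{2/3}\le64\sum_jw_j^2\theta_j^m. \tag{3.2}$$

Let $\psi_j(y)=\min\{w_j,(2w_j-|y|)_+\}$. Its slope is $\pm1$ where $w_j<|y|<2w_j$ and zero elsewhere, and these sets are disjoint for different $j$. Hence, for any center $c\in[\frac14,\frac34]$ and signs $z_1,\dots,z_d$,

$$G(x)=x+\sum_{j\le d}z_j\psi_j(x-c) \tag{3.3}$$

is a distribution function on $[0,1]$.

The chain has one or more *regimes* $i$, with probabilities $p_i$, depths $d_i$ and integer mean holding times $N_i\ge1$. Its hidden state is $(i,c,z_1,\dots,z_{d_i})$. In equilibrium $i$ has law $(p_i)$, the center is uniform on $[\frac14,\frac34]$, and the signs are independent and fair. One step from regime $i$ goes as follows.

- With probability $1/N_i$ the state is *refreshed*. Regime $i'$ is chosen with probability $p_{i'}/(\kappa N_{i'})$, where $\kappa=\sum_ip_i/N_i$, and a new center and new signs are drawn.
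- Otherwise the regime and center are kept. Independently for each $j$, the sign $z_j$ is kept with probability $\theta_j$ and redrawn otherwise.

After each step, $U_t$ is drawn afresh from the distribution function $G_t$ given by (3.3). The state $X_t$ consists of the hidden state and $U_t$. Refreshment with state-dependent holding times is a familiar source of counterexamples; see Doukhan, Massart and Rio (1994).

Both kinds of step satisfy detailed balance, and appending $U_t$ preserves it. The signs are fair, so $U_t$ is uniform. From every state, a refreshment has positive probability at the next step and eventually occurs, and the new state has a fixed law. The chain is therefore Harris ergodic, and with one regime it is uniformly ergodic.

Distinct signs are uncorrelated, and so are signs separated by a refreshment. Also $E\psi_j(x-c)^2\le8w_j^3=8^{-j-1}$. Thus for $t\ge1$

$$\gamma_t(x)=\sum_ip_i(1-1/N_i)^t\sum_{j\le d_i}\theta_j^t\,E\psi_j(x-c)^2\le\sum_j8^{-j-1}\theta_j^t .$$

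By (3.1), $\Gamma_m(x)\le a_m$ for $m\ge1$. Since $\Gamma_0(x)\le\frac12<a_0$, the chain obeys the envelope for all choices of $p_i$, $d_i$ and $N_i$.

### 3.2 A Fixed Run Length

For Theorem 2.2(a), use one regime with $N=n$ and depth $d$. With probability at least $1/e$ there is no refreshment between times $1$ and $n$. Condition on this event. Given the hidden path, the mean of $n(F_n(c)-c)$ is

$$Y_{d,n}=\sum_{j\le d}w_j\sum_{t=1}^nz_{j,t},$$

where the $z_{j,\cdot}$ are independent stationary sign chains with autocovariances $\theta_j^t$. For $0\le\theta\le1$ we have $\sum_{s,t=1}^n\theta^{|s-t|}\ge\frac n2\sum_{m<n}\theta^m$. Hence, by (3.2), for $d$ large enough,

$$EY_{d,n}^2\ge\frac n{256}\sum_{m<n}a_m^{2/3}.$$

For one sign chain and $t_1\le t_2\le t_3\le t_4$,

$$Ez_{t_1}z_{t_2}z_{t_3}z_{t_4}=\theta^{t_2-t_1}\theta^{t_4-t_3}.$$

This is one of the three nonnegative terms in the Gaussian fourth-moment formula. So each $\sum_tz_{j,t}$ has kurtosis at most three, and by independence so does $Y_{d,n}$. Hölder's inequality gives $E|Y_{d,n}|\ge(EY_{d,n}^2/3)^{1/2}$. Part (a) now follows from Jensen's inequality and $e\sqrt{768}<80$.

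### 3.3 One Chain for Infinitely Many Run Lengths

Suppose $\sum a_m^{2/3}=\infty$. By (3.2), for each $i\ge1$ we can choose $d_i$ with

$$v_i=\sum_{j\le d_i}w_j^2\,\frac{1+\theta_j}{1-\theta_j}\ge4^i.$$

By the central limit theorem for finite chains, we can then choose $N_i$ so that, for every $\ell\ge N_i$, the law of $Y_{d_i,\ell}/\sqrt{\ell v_i}$ is within Kolmogorov distance $1/i$ of $N(0,1)$. Put $p_i=2^{-i}$ and $n_i=i2^iN_i$.

The sojourns between refreshments are independent and identically distributed, with mean length $1/\kappa$. Each one is in regime $i$ and lasts at least $N_i$ steps with probability at least $p_i/(e\kappa N_i)$. By Wald's identity, the mean time from the first refreshment to the end of the first such sojourn is at most $eN_i/p_i=en_i/i$. So, with probability tending to one, this sojourn is completed by time $n_i$.

Condition on all refreshment times, regimes and centers. Suppose the sojourn is completed by time $n_i$, and let $c$ be its center and $\ell$ its length. Then

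$$Y=\sum_{t=1}^{n_i}(G_t(c)-c)$$

is the sum of a copy of $Y_{d_i,\ell}$ and an independent variable contributed by the other sojourns. For every fixed $M$, the conditional probability of $|Y|\le M\sqrt{n_i}$ is therefore at most

$$\frac2i+M\Big(\frac{n_i}{N_iv_i}\Big)^{1/2}\le\frac2i+M(i2^{-i})^{1/2}\longrightarrow0.$$

Given the whole hidden path, $n_i(F_{n_i}(c)-c)-Y$ has mean zero and variance at most $n_i/4$. This proves Theorem 2.2(b).

### 3.4 Two Special Cases

The sequence $a_m=(m+1)^{-\alpha}$ is an envelope for every $\alpha>0$, with $\nu$ having density proportional to $(-\log\lambda)^{\alpha-1}$. By the two theorems, the largest expected error among chains obeying it has order

$$n^{-\alpha/3}\quad(\alpha<\tfrac32),\qquad\sqrt{(\log n)/n}\quad(\alpha=\tfrac32),\qquad n^{-1/2}\quad(\alpha>\tfrac32).$$

For $1<\alpha\le\frac32$, the chain of Section 3.3 has $\sup_x\sigma^2(x)<\infty$, so $\sqrt n(F_n-F)$ has Gaussian finite-dimensional limits. By (2.1), the limiting variance of the increment from $x$ to $y$ is at most

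$$2\sum_m\min\{2|x-y|,4a_m\}=O(|x-y|^{1-1/\alpha}).$$

The limiting Gaussian process thus has a continuous version, from which a nominal 95% simultaneous band can be calculated. The true coverage of that band tends to zero along $n_i$, even though it uses the exact asymptotic covariances.

**COROLLARY 3.1.** *Let $4\le\tau\le n$. Over stationary ergodic reversible chains with continuous $F$ and $\sup_x\sigma^2(x)\le\tau$, the supremum of $E|F_n-F|_\infty$ lies between two positive absolute constants times $(\tau/n)^{1/3}$.*

For the upper bound, Hölder's inequality and (2.1) give $B_n^2\le n^{1/3}\tau^{2/3}$. For the lower bound, let $\nu$ have mass $\tau/(4n)$ at $1-1/n$ and the rest at zero. Then $2\sum a_m\le\tau$, and $a_m\ge\tau/(4en)$ for $m<n$, so Theorem 2.2(a) applies.

## 4. BOUNDING THE ERROR

This section proves Theorem 2.1. We split the error by dyadic time scale and show that the scales add in squares, even at the point where the error is largest. That point depends on the run. Reversibility deals with this dependence, because the run can be read outward in both directions from any one time.

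The notation $A\lesssim A'$ means $A\le CA'$, where $C$ depends only on a parameter $\varepsilon\in(0,1]$ introduced in Section 4.2. For (2.3) we take $\varepsilon=1$.

### 4.1 Error Curves

An *error curve* is a function $e(x)=G(x)-x$, where $G$ is the distribution function of a probability measure on $[0,1]$. Mixtures of error curves are error curves. They satisfy the classical inequality

$$|e|_\infty^3\le3\int_0^1e^2. \tag{4.1}$$

Indeed, if $e(x)=a>0$, then $x+a\le1$ and $e(y)\ge a-(y-x)$ on $[x,x+a]$. The negative case is symmetric.

Let $A_j$ average a function over the dyadic cells of length $2^{-j}$ in $[0,1)$, and set the result to zero outside $[0,1)$. Comparing $e(x)$ with the neighboring cells, and using $-x\le e(x)\le1-x$ at the ends, gives, for $\eta=2^{-J}$,

$$A_Je(x-\eta)-2\eta\le e(x)\le A_Je(x+\eta)+2\eta. \tag{4.2}$$

Let $f$ assign to the state $X_i$ the error curve $x\mapsto1\{U_i\le x\}-x$, and put

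$$h_t=\tfrac12P^t(I+P)f,\qquad\delta_t=\bar\Gamma_t^{1/3}.$$

Each $h_t(X_i)$ is an error curve. Call its probability measure $\mu_t(X_i)$. The spectral measure of $h_t$ at $x$ is that of the indicator multiplied by $\lambda^{2t}(1+\lambda)^2/4$, which is at most $\lambda^{2t}(1+\lambda)$. With (4.1), this gives

$$E\int h_t^2\le\delta_t^3,\qquad E|h_t|_\infty^3\le3\delta_t^3. \tag{4.3}$$

Moreover, $\sum_{i,j=0}^n\lambda^{|i-j|}\lesssim n\sum_{m<n}\lambda^{2m}$. So the integrated variance of $\sum_{i=0}^nh_t(X_i)$ is $\lesssim n\sum_{m<n}\delta_{t+m}^3\le n\delta_tB_n^2$. Applying (4.1) to the average of these curves gives the crude bound

$$\Big\|\,\Big|\sum_{i=0}^nh_t(X_i)\Big|_\infty\Big\|_3\lesssim n\,(\delta_tB_n^2/n)^{1/3}. \tag{4.4}$$

### 4.2 Time Scales and Resolutions

Let $K=\lfloor\log_2n\rfloor$, and define

$$u_0=\tfrac12f+h_0+h_1,\qquad u_k=\sum_{t=2^k}^{2^{k+1}-1}h_t\quad(k\ge1).$$

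Then $(I-P)u_0=f-h_2$, and $(I-P)u_k=h_{2^k}-h_{2^{k+1}}$ for $k\ge1$. With $Z(\phi)=\sum_{i=1}^n(I-P)\phi(X_i)$, we obtain

$$n(F_n-F)=\sum_{k=0}^KZ(u_k)+\sum_{i=1}^nh_{2^{K+1}}(X_i). \tag{4.5}$$

Put $\Delta_k=\delta_{\lfloor2^{k-1}\rfloor}$ and $b_k=2^{k/2}\Delta_k$. Since $\delta_t$ is nonincreasing,

$$\sum_{k\le K}b_k^2\le4B_n^2. \tag{4.6}$$

By (4.3), the last sum in (4.5) has expected supremum norm $\lesssim\sqrt n\,b_K$. If $\Delta_k=0$, then $u_k$ vanishes almost surely, and we discard that $k$.

Also by (4.3), and trivially when $k=0$,

$$\begin{aligned}E\int u_k^2&\lesssim4^k\Delta_k^3,&E\int((I-P)u_k)^2&\lesssim\Delta_k^3,\\ \big\||u_k|_\infty\big\|_3&\lesssim2^k\Delta_k,&\big\||(I-P)u_k|_\infty\big\|_3&\lesssim\Delta_k.\end{aligned} \tag{4.7}$$

For $k\le K$, the maximum $H_k=\max_{0\le i\le n+1}|u_k(X_i)|_\infty$ satisfies

$$\|H_k\|_3\lesssim\sqrt n\,b_k\,(2^k/n)^{1/6}. \tag{4.8}$$

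This is clear for $k=0$. Otherwise let $L=2^k$. For $0\le i\le L/2$,

$$|u_k(X_i)|_\infty\le\sum_{T=L}^{3L}|h_{T-i}(X_i)|_\infty.$$

For fixed $T$, $h_{T-i}(X_i)$ is a martingale in $i$, so its norm is a submartingale. Doob's inequality and (4.3) show that the maximum over this window has $L^3$ norm $\lesssim L\Delta_k$. Covering the run by $O(n/L)$ windows gives $\|H_k\|_3\lesssim(n/L)^{1/3}L\Delta_k$, which is (4.8).

We next split by resolution in $x$. Choose $J\ge0$ so that $\eta=2^{-J}$ satisfies

$$\varepsilon B_n/\sqrt n\le\eta<2\varepsilon B_n/\sqrt n.$$

This is possible because $B_n^2<n$. Let $j_k=\min\{J,\lceil\log_2(1/\Delta_k)\rceil\}$, which is nondecreasing in $k$, and put

$$u_{k,0}=A_{j_k}u_k,\qquad u_{k,r}=(A_{j_k+r}-A_{j_k+r-1})u_k\quad(1\le r\le J-j_k).$$

These sum to $A_Ju_k$. The piece $u_{k,r}$ is constant on cells of length $\ell_{k,r}=2^{-j_k-r}$. Whenever it is defined, with $k\le K$,

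$$\ell_{k,r}\ge2^{-r-1}\Delta_k,\qquad\eta\le\ell_{k,r}\le2^{-r}\Delta_k\ \text{ if }r\ge1,\qquad2^k/n\lesssim4^{-r}. \tag{4.9}$$

The last inequality is trivial for $r=0$. For $r\ge1$ it follows from $2^r\le\Delta_k/\eta$ and $b_k\le2B_n$.

The main estimate is the following.

**THEOREM 4.1.** *Fix $r\ge0$. Let $\mathcal K$ be a nonempty set of indices $k\le K$ for which $u_{k,r}$ is defined, and let $V=n\sum_{k\in\mathcal K}b_k^2$. Then*

$$E\Big|\sum_{k\in\mathcal K}Z(u_{k,r})\Big|_\infty\lesssim2^{-r/40}\sqrt V.$$

Its proof occupies Sections 4.3–4.5.

### 4.3 Two Uses of Reversibility

For bounded real functions $\phi,\chi$ of the state, write $\nabla_i\phi=\phi(X_i)-\phi(X_{i-1})$ and

$$D(\phi,\chi)(\xi)=\int(\phi(\xi')-\phi(\xi))(\chi(\xi')-\chi(\xi))\,P(\xi,d\xi'),$$

$$W(\phi,\chi)=\sum_{i=1}^{n+1}\big[\nabla_i\phi\,\nabla_i\chi+D(\phi,\chi)(X_{i-1})\big].$$

This is a random positive semidefinite form. Writing $W(\phi)=W(\phi,\phi)$, we have

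$$EW(\phi)=4(n+1)\,E[\phi\,(I-P)\phi]. \tag{4.10}$$

Both lemmas below use forward and backward martingales, an idea of Lyons and Zheng (1988). The first also uses an exponential supermartingale of the kind studied by Bercu and Touati (2008) and Delyon (2009). Its point is that the exponential bound survives weighting by any $W(\chi)$.

**LEMMA 4.2.** *Let $\phi^*=\max_{0\le i\le n+1}|\phi(X_i)|$. For every real $\beta$,*

$$E\Big[W(\chi)\exp\big\{\beta Z(\phi)-4|\beta|\phi^*-\tfrac12\beta^2W(\phi)\big\}\Big]\le EW(\chi).$$

To prove this, define

$$\Phi(\xi,\xi')=\exp\Big\{\beta\big[(I-P)\phi(\xi)+\phi(\xi')-\phi(\xi)\big]-\tfrac12\beta^2\big[(\phi(\xi')-\phi(\xi))^2+D(\phi,\phi)(\xi)\big]\Big\}.$$

The inequalities $e^{y-y^2/2}\le1+y+y^2/2$ and $1+y\le e^y$ give $\int\Phi(\xi,\xi')P(\xi,d\xi')\le1$.

Fix $1\le t\le n+1$. Given $(X_{t-1},X_t)$, the future and the reversed past are independent chains with kernel $P$. Therefore

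$$\prod_{i=t}^n\Phi(X_i,X_{i+1})\prod_{i=1}^{t-1}\Phi(X_i,X_{i-1})$$

has conditional expectation at most one. The increments of $\phi$ telescope to four boundary terms, so this product dominates the exponential in the lemma. The $t$th term of $W(\chi)$ is a nonnegative function of $(X_{t-1},X_t)$. Multiplying by it and summing over $t$ proves the lemma.

The second lemma needs a published inequality. Let $(\zeta_{i,w})_w$, $i\ge1$, be a finite adapted sequence of bounded random vectors, and let $E_{i-1}$ denote conditional expectation given the past. Then

$$\Big\|\Big(\sum_w\Big|\sum_i(\zeta_{i,w}-E_{i-1}\zeta_{i,w})\Big|^4\Big)^{1/4}\Big\|_{6/5}\le C\,\Big\|\Big(\sum_w\Big(\sum_i\zeta_{i,w}^2\Big)^2\Big)^{1/4}\Big\|_{6/5}, \tag{4.11}$$

with $C$ absolute. This is Burkholder's inequality followed by Bourgain's vector-valued form of Stein's inequality, in the UMD space $\ell^4$. See Hytönen et al. (2016, Chapter 4); the Rademacher averages used there are equivalent to square functions by the Kahane–Khintchine inequality.

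**LEMMA 4.3.** *For finite families $(\phi_w)$ and $(\chi_w)$, with $H=\max_w\phi_w^*$,*

$$\Big\|\max_w|W(\phi_w,\chi_w)|\Big\|_{6/5}\lesssim\Big\|\max_w\sum_{i=0}^n|\phi_w\,(I-P)\chi_w|(X_i)\Big\|_{6/5}+\|H\|_3\Big(E\Big[\sum_wW(\chi_w)^2\Big]^{1/2}\Big)^{1/2}.$$

Suppose first that $|\zeta_{i,w}|\le2H|\nabla_i\chi_w|$. By Hölder's inequality, the right side of (4.11) is then at most a constant times the last term of the lemma.

Now write $\sum_i\nabla_i\phi_w\nabla_i\chi_w=T_w+T_w'$, where

$$T_w=-\sum_i\phi_w(X_{i-1})\nabla_i\chi_w,\qquad T_w'=\sum_i\phi_w(X_i)\nabla_i\chi_w.$$

Time reversal shows that the vectors $T$ and $T'$ have the same law. The $i$th term of $T_w$ has conditional mean $[\phi_w(I-P)\chi_w](X_{i-1})$. So (4.11), applied to the terms of $T$, gives the stated bound for $T$, and hence for $T'$. Finally, $W(\phi_w,\chi_w)$ differs from $2(T_w+T_w')$ by the martingale in (4.11) with $\zeta_{i,w}=\nabla_i\phi_w\nabla_i\chi_w$. This proves the lemma.

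### 4.4 Quadratic Variation on a Tree

Fix $r$ and $\mathcal K$. A *node* at level $k\in\mathcal K$ is a pair $v=(k,I)$, where $I$ is a dyadic cell of length $\ell_{k,r}$. It is an *ancestor* of $(l,I')$ if $k<l$ and $I\supseteq I'$. Every node has exactly one ancestor at each earlier level. Let $u_v$ be the value of $u_{k,r}$ on $I$, which is a bounded real function of the state. Put

$$q_v=W(u_v),\qquad M_k=\max_{v\text{ at level }k}q_v.$$

For $k<l$, let $R_{kl}$ be the largest $|W(u_v,u_w)|$ with $w$ at level $l$ and $v$ its ancestor at level $k$.

**LEMMA 4.4.** *For indices in $\mathcal K$,*

$$E\sum_{v\text{ at level }k}q_v\lesssim2^rnb_k^2, \tag{4.12}$$

$$ER_{kl}\lesssim2^{r/2}\,2^{-(l-k)/6}\,nb_kb_l, \tag{4.13}$$

$$\|M_k\|_{6/5}\lesssim2^{-r/9}nb_k^2. \tag{4.14}$$

The map from $u_k$ to $u_{k,r}$ is an orthogonal projection in $L^2(dx)$ and commutes with $P$. By (4.10), Cauchy–Schwarz and (4.7), the left side of (4.12) is $\lesssim n\ell_{k,r}^{-1}2^k\Delta_k^3$. Now (4.9) gives (4.12).

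For (4.13), apply Lemma 4.3 with $\chi_w=u_w$ and $\phi_w=u_v$, where $v$ is the ancestor of $w$ at level $k$. By (4.7), the first term is

$$\lesssim n2^k\Delta_k\Delta_l=2^{-(l-k)/2}nb_kb_l.$$

By (4.8) and (4.12), the second is $\lesssim2^{r/2}(2^k/n)^{1/6}nb_kb_l$. Since $2^l\le n$, this proves (4.13).

For (4.14), apply Lemma 4.3 with both families equal to the $u_v$ at level $k$. We claim that its first term is $\lesssim2^{-r/3}nb_k^2$. For $r=0$ this follows from (4.7).

For $r\ge1$, let $\tilde I$ be the dyadic cell of twice the length that contains the cell of $v$. The curve $(I-P)u_k$ is a difference of two distribution functions. Its oscillation on $\tilde I$, and hence $|(I-P)u_v|$, is at most $\tilde\mu(\tilde I)$, where

$$\tilde\mu=\mu_{2^k}+\mu_{2^{k+1}}\quad(k\ge1),\qquad\tilde\mu=2\mu_0+\mu_2\quad(k=0).$$

Here we used that $2\mu_0(X_i)$ dominates the point mass at $U_i$. We also have $|(I-P)u_v|\le2|(I-P)u_k|_\infty$. Taking the geometric mean of the two bounds and applying Cauchy–Schwarz gives

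$$\max_v\sum_{i=0}^n|u_v(I-P)u_v|(X_i)\lesssim\Big(\sum_{i=0}^n|u_k(X_i)|_\infty^2\,|(I-P)u_k(X_i)|_\infty\Big)^{1/2}\Big(\max_{\tilde I}\sum_{i=0}^n\tilde\mu(X_i)(\tilde I)\Big)^{1/2}.$$

The first factor has $L^2$ norm $\lesssim(n4^k\Delta_k^3)^{1/2}$. For the second, note that

$$\sum_{i=0}^n\mu_t(X_i)(\tilde I)\le2(n+1)\ell_{k,r}+2\Big|\sum_{i=0}^nh_t(X_i)\Big|_\infty.$$

By (4.4) and (4.9), the maximum over $\tilde I$ has $L^3$ norm

$$\lesssim n\big(\ell_{k,r}+\Delta_k^{1/3}\eta^{2/3}\big)\lesssim2^{-2r/3}n\Delta_k.$$

Hölder's inequality now proves the claim, even in $L^{3/2}$.

Let $y=\|M_k\|_{6/5}/(nb_k^2)$, which is finite. In the second term of Lemma 4.3, use $\sum q_v^2\le M_k\sum q_v$ and Cauchy–Schwarz. With (4.8), (4.9) and (4.12), this yields

$$y\lesssim2^{-r/3}+(2^k/n)^{1/6}2^{r/4}y^{1/4}\lesssim2^{-r/3}+2^{-r/12}y^{1/4}.$$

Hence $y\lesssim2^{-r/9}$, which is (4.14).

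### 4.5 Chaining

Let $v_k(x)$ be the node at level $k$ whose cell contains $x$, and put

$$\rho_k(x)=\sum_{l\in\mathcal K,\ l\ge k}q_{v_l(x)}.$$

We cut the branch through $x$ according to the size of $\rho_k(x)$, allowing cuts only at levels in a deterministic grid.

Partition $(0,1]$ into consecutive intervals of lengths $nb_k^2/V$, $k\in\mathcal K$. For $s\ge0$, let $\mathcal G_s$ contain the levels whose interval includes a multiple of $64^{-s}$. These sets increase with $s$, contain the last level, have at most $64^s$ elements, and equal $\mathcal K$ for large $s$.

A *gap* is a maximal run of consecutive levels outside $\mathcal G_s$. The intervals of a gap have total length at most $64^{-s}$. Let $\Omega_s$ be the largest sum of the $M_k$ over a gap, or zero if there is none. By (4.14),

$$E\Omega_s\lesssim V\Big(\sum_{\text{gaps}}(\text{length})^{6/5}\Big)^{5/6}\le2^{-s}V. \tag{4.15}$$

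Let $k_s(x)$ be the largest $k\in\mathcal G_s$ with $\rho_k(x)>2^{-s}V$, or $-1$ if there is none. Put $k_{-1}(x)=-1$. This sequence is nondecreasing in $s$. Define the *links*

$$\phi_s(x)=\sum_{k\in\mathcal K:\ k_{s-1}(x)<k\le k_s(x)}u_{v_k(x)}.$$

A node of the branch that belongs to no link has $q_v=0$. Then $D(u_v,u_v)(X_i)=0$ for $0\le i\le n$, so $Z(u_v)=0$. Consequently

$$\sum_{k\in\mathcal K}Z(u_{k,r})(x)=\sum_{s\ge0}Z(\phi_s(x)). \tag{4.16}$$

*The links have small quadratic variation.* The sum of the $q_v$ in link $s$ is at most $\sum_kM_k$. For $s\ge1$ it is also at most $\Omega_{s-1}+2^{1-s}V$. This is because the levels after $k_{s-1}(x)$, if there are any, begin with a possibly empty gap followed by a grid level where $\rho\le2^{1-s}V$. By (4.14) and (4.15), the expected supremum over $x$ of this sum is

$$\lesssim\min\{2^{-r/9},2^{-s}\}V\le2^{-(r+s)/10}V.$$

Expand $W(\phi_s(x))$ by bilinearity. Use Cauchy–Schwarz for pairs of levels at distance at most $4(r+s)$, and (4.13) for the others. The latter pairs contribute $\lesssim2^{r/2-2(r+s)/3}V$ in expectation. Thus

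$$E\sup_xW(\phi_s(x))\lesssim(1+r+s)\,2^{-(r+s)/10}V. \tag{4.17}$$

*The links can be counted with weights.* For a node $v$, let $Q_v$ be the sum of $q_w$ over $v$ and all its descendants. For $j$ less than the level of $v$, let $\phi_{j,v}$ be the sum of $u_w$ over $v$ and its ancestors at levels greater than $j$. These are nonrandom functions of the state.

Every nonempty link $\phi_s(x)$ equals some $\phi_{j,v}$ with $j\in\mathcal G_s\cup\{-1\}$, with the level of $v$ in $\mathcal G_s$, and with $Q_v>2^{-s}V$. For $\beta>0$ put

$$\Xi_s=\sup_x\Big(|Z(\phi_s(x))|-4\phi_s(x)^*-\tfrac12\beta W(\phi_s(x))\Big)_+.$$

Summing over all pairs $(j,v)$ that meet the two grid restrictions, we get

$$e^{\beta\Xi_s}\le1+\frac{2^s}V\sum_{j,v,\pm}Q_v\exp\Big\{\pm\beta Z(\phi_{j,v})-4\beta\phi_{j,v}^*-\tfrac12\beta^2W(\phi_{j,v})\Big\}.$$

Each $Q_v$ is a sum of terms $W(u_w)$, so Lemma 4.2 bounds the expectation of each summand by $EQ_v$. The sum of $EQ_v$ over one level is $\lesssim2^rV$ by (4.12). Hence $Ee^{\beta\Xi_s}\lesssim2^{r+13s}$, and Jensen's inequality gives $E\Xi_s\lesssim(1+r+s)/\beta$.

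Take $\beta=2^{(r+s)/20}V^{-1/2}$. Together with (4.17), this gives

$$E\sup_x\big(|Z(\phi_s(x))|-4\phi_s(x)^*\big)_+\lesssim(1+r+s)\,2^{-(r+s)/20}\sqrt V.$$

The sum over $s$ is $\lesssim2^{-r/40}\sqrt V$.

Finally, the links of one branch use disjoint sets of levels, so $\sum_s\phi_s(x)^*\le2\sum_{k\in\mathcal K}H_k$. By (4.8), Cauchy–Schwarz and (4.9),

$$E\sum_{k\in\mathcal K}H_k\lesssim\sqrt V\Big(\sum_{k\in\mathcal K}(2^k/n)^{1/3}\Big)^{1/2}\lesssim2^{-r/3}\sqrt V.$$

In view of (4.16), Theorem 4.1 is proved.

### 4.6 The Error Bound and the Limit Theorem

Apply $A_J$ to (4.5), sum Theorem 4.1 over $r$, and use (4.6). This gives $E|A_J(F_n-F)|_\infty\lesssim B_n/\sqrt n$. With $\varepsilon=1$, inequality (4.2) then proves (2.3).

Now suppose the chain is ergodic and $B_\infty^2=\sum\bar\Gamma_m^{2/3}<\infty$. Write $\alpha_n=\sqrt n(F_n-F)$, which vanishes outside $[0,1)$.

The error curve $\frac12[P^mf(X_0)+P^mf(X_1)]$ has second moment $\Gamma_m(x)/2$ at $x$. So (4.1) gives

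$$\sup_x\Gamma_m(x)\le3\bar\Gamma_m^{2/3}.$$

By (2.1) and the Kipnis–Varadhan theorem, applied to linear combinations of indicators, $\alpha_n$ has centered Gaussian finite-dimensional limits.

We also have $n^{-1}\sum_{i,j=1}^n\lambda^{|i-j|}\le\max\{1,(1+\lambda)/(1-\lambda)\}$. Therefore, for all $n$ and $|x-y|\le z$,

$$E(\alpha_n(x)-\alpha_n(y))^2\le\omega(z):=z+2\sum_m\min\{2z,12\bar\Gamma_m^{2/3}\}, \tag{4.18}$$

and $\omega(z)\to0$ as $z\to0$. Fix $\varepsilon$ and let $\tilde\alpha_n=A_J\alpha_n$. Since $\eta\to0$, (4.18) shows that $\tilde\alpha_n$ has the same finite-dimensional limits as $\alpha_n$.

Fix $k_0$ and $r_0$. The terms of $\tilde\alpha_n$ with $k\le k_0$ and $r\le r_0$ are constant on a finite partition that does not depend on $n$. By Theorem 4.1, the remainder has expected supremum norm

$$\lesssim\Big(\sum_{k>k_0}b_k^2\Big)^{1/2}+2^{-r_0/40}B_\infty+b_K.$$

Here $b_K\to0$ as $n\to\infty$, and the other two terms can be made arbitrarily small. Thus $\tilde\alpha_n$ is asymptotically tight and converges weakly in the supremum norm to a tight Gaussian process (van der Vaart and Wellner, 1996, Theorems 1.5.4 and 1.5.6).

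A tight Gaussian process has paths that are uniformly continuous in its $L^2$ semimetric (their Example 1.5.10). By (4.18), these paths are uniformly continuous in the usual metric. It follows that $\sup_x|\tilde\alpha_n(x\pm\eta)-\tilde\alpha_n(x)|\to0$ in probability. So (4.2) gives

$$|\alpha_n-\tilde\alpha_n|_\infty\le4\varepsilon B_\infty+o_p(1).$$

The limit law does not depend on $\varepsilon$, and $\varepsilon$ is arbitrary. Hence $\alpha_n$ has the same weak limit, which completes the proof of Theorem 2.1.

## 5. GENERAL DISCUSSION

For a reversible chain, autocovariances do control the uniform error of a continuous marginal distribution function, but small, persistent correlations weigh more heavily than they do for an average. Theorem 2.2 shows that no better worst-case conclusion can be drawn from their size alone. It does not say that $\sum\bar\Gamma_m^{2/3}<\infty$ is necessary for each individual chain. Additional information, such as a mixing rate, can give Donsker's theorem by other means.

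By (2.2), the $\bar\Gamma_m$ depend only on mean absolute differences of population ranks, that is, on the lagged values of Spearman's footrule. They also inherit the shape constraints behind Geyer's initial sequence estimators. This suggests estimating $B_n$ from the ranks of one run. We have not studied such an estimator or evaluated the constant in (2.3), and both would be needed to turn the bound into a working confidence band.

## REFERENCES

BERCU, B. and TOUATI, A. (2008). Exponential inequalities for self-normalized martingales with applications. *Ann. Appl. Probab.* **18** 1848–1869.

CUNY, C. (2017). Invariance principles under the Maxwell–Woodroofe condition in Banach spaces. *Ann. Probab.* **45** 1578–1611.

DEDECKER, J. (2010). An empirical central limit theorem for intermittent maps. *Probab. Theory Related Fields* **148** 177–195.

DEDECKER, J., MERLEVÈDE, F. and RIO, E. (2013). Strong approximation results for the empirical process of stationary sequences. *Ann. Probab.* **41** 3658–3696.

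DELYON, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* **14** 752–779.

DOUKHAN, P., MASSART, P. and RIO, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* **30** 63–82.

GEYER, C. J. (1992). Practical Markov chain Monte Carlo (with discussion). *Statist. Sci.* **7** 473–511.

HYTÖNEN, T., VAN NEERVEN, J., VERAAR, M. and WEIS, L. (2016). *Analysis in Banach Spaces I: Martingales and Littlewood–Paley Theory.* Springer, Cham.

JERISON, D. (2026). A data-dependent DKW inequality for regenerative Markov chains. arXiv:2606.30866.

KIPNIS, C. and VARADHAN, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

KONTOROVICH, A. and WEISS, R. (2014). Uniform Chernoff and Dvoretzky–Kiefer–Wolfowitz-type inequalities for Markov chains and related processes. *J. Appl. Probab.* **51** 1100–1113.

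LOUHICHI, S. (2000). Weak convergence for empirical processes of associated sequences. *Ann. Inst. H. Poincaré Probab. Statist.* **36** 547–567.

LYONS, T. J. and ZHENG, W. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158** 249–271.

RIO, E. (2000). *Théorie asymptotique des processus aléatoires faiblement dépendants.* Springer, Berlin.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

VEHTARI, A., GELMAN, A., SIMPSON, D., CARPENTER, B. and BÜRKNER, P.-C. (2021). Rank-normalization, folding, and localization: An improved $\widehat R$ for assessing convergence of MCMC (with discussion). *Bayesian Anal.* **16** 667–718.
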